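# Performance continuity with one, two and three parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Infinitesimal perturbation analysis (IPA) is usually justified by constructing a system so that its sample performance is continuous in the parameter. This paper determines when that is possible for a vector parameter. We treat finite-state generalized semi-Markov processes in which no event deactivates another, observed for a fixed number of events, with the parameter entering through the clocks. We ask that all time integrals of functions of the state and event counts be continuous together, for every continuous dependence of the clocks on the parameter.

There are exactly three cases. With one parameter, it is enough that the transition matrices of the events commute. With three or more, continuity is possible if and only if the process is a mixture of deterministic systems satisfying Glasserman's commuting condition. Two parameters form a strictly intermediate case, which is undecidable even for a horizon of three events. Continuity at all horizons is undecidable whenever there is more than one parameter.

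## 1. INTRODUCTION

In Monte Carlo optimization one adjusts a vector $\theta$ to improve an expected performance $E[\gamma(\theta)]$. Sample derivatives, common random numbers and sample path optimization all start by placing the variables $\gamma(\theta)$ on one probability space, and they work best when the resulting random function is continuous. In particular, continuity is the usual route, going back to Cao [2], to the identity

$$E[\nabla\gamma(\theta)]=\nabla E[\gamma(\theta)].\tag{1}$$

For generalized semi-Markov processes (GSMPs), Glasserman [5, 6] showed that a *commuting condition* on pairs of events yields a continuous construction. He also suggested that continuity is close to necessary for (1). His discussion in [5] is confined to scalar $\theta$, since (1) can be checked one coordinate at a time. But continuous constructions along different lines need not fit together. This leaves three questions. Is the commuting condition necessary for continuity? Is continuity necessary for (1)? Can either be tested from the description of the system?

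We study these questions through the property of *$d$-continuity*, defined in Section 2. It means that, however the clocks depend continuously on $d$ parameters, the whole path of states and event counts can be made continuous in them. For finite-state systems in which no event deactivates another, the results are as follows.

| Parameters | Condition for continuity | Decidability |
|---|---|---|
| $d=1$ | at all horizons: the transition matrices commute | decidable |
| $d=2$ | every planar coupling problem is solvable | undecidable at horizon 3, and at all horizons |
| $d\ge3$ | mixture of deterministic commuting systems | a linear program at each horizon; undecidable at all horizons |

The three classes are distinct. The last row is a converse to Glasserman's theorem: once a hidden random initial state is allowed, his condition is necessary, and three is the least number of parameters for which this is true. The first row already implies (1) in every dimension, under the usual integrability assumption. So IPA can be unbiased in a system where no construction makes two given performance measures continuous together.

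Several of the ideas have precedents. Lifting a curve of distributions to a random curve is standard (Lisini [11]), and our one-parameter case is an elementary instance. Lavenant [10] showed, using the complex square root, that such lifting can fail with two parameters. Gaps between pairwise and joint couplings also appear in Vorob'ev [16] and in Fill and Machida [4]. For two parameters we use the link between planar diagrams and quantum parity games developed by Arkhipov [1] and Slofstra [15]; Mančinska and Roberson [12] found a similar role for planar graphs in isomorphism theory. The contributions here are the classification by number of parameters, the converse theorem, and the undecidability of continuity.

## 2. PRELIMINARIES

A *scheme* consists of a finite state space $\mathbf S$, an initial state $s_0$, a finite set $\mathbf I$ of events, nonempty event lists $\mathcal E(s)\subseteq\mathbf I$, and transition probabilities $P_\alpha(s,s')$ for $\alpha\in\mathcal E(s)$. Unreachable states are discarded. Throughout, we assume

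**(C1).** If $\alpha\ne\beta$ are in $\mathcal E(s)$ and $P_\alpha(s,s')>0$, then $\beta\in\mathcal E(s')$.

Fix a *horizon* $n$. A *clock vector* is a point $x\in\mathcal X=(0,\infty)^{\mathbf I\times\{1,\dots,n\}}$. The clock of $\alpha$ is set when $\alpha$ becomes active, or occurs and remains active. At its $k$th setting, $\alpha$ is scheduled to occur $x_{\alpha k}$ time units later. The earliest scheduled event occurs next, and the new state is drawn from its transition probabilities.

Let $\tau_0=0,\tau_1,\dots$ be the event times, $Z_t$ the state, and $N_t$ the vector of event counts. We write count vectors as formal sums of events, and call the total count $|c|$ the *level* of $c$. The performance measures are

$$\gamma_f=\int_0^{\tau_n}f(N_t,Z_t)\,dt .\tag{2}$$

These are the measures of [5], except that $f$ may depend on the counts. They are the linear functions of the *occupation vector*, which lists the time spent in each pair $(c,s)$ with $|c|<n$. This vector determines the path.

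A *history* is a sequence $\eta=(\alpha_1,s_1,\dots,\alpha_k,s_k)$ with $k<n$, $\alpha_i\in\mathcal E(s_{i-1})$ and

$$p(\eta)=\prod_{i\le k}P_{\alpha_i}(s_{i-1},s_i)>0 .$$

Its counts are $c_i=\alpha_1+\dots+\alpha_i$. A *run* is a history of length $n-1$, with the same weight $p$, followed by one more active event.

Along a history or run, all scheduled times are linear functions of $x$. Let $\mathcal X_\eta$ be the open convex set on which each $\alpha_i$ is strictly earliest at its step. It is nonempty: choose increasing event times, define the expired clock samples accordingly, and make the other samples large. A run $h$ gives a linear map $L_h$, whose value at $x$ has entry $\tau_{i+1}-\tau_i$ at $(c_i,s_i)$ and zeros elsewhere. Since new clock samples are positive, we have

**(P).** If $x\in\mathcal X_\eta$ and $h$ begins with $\eta$, then $L_h(x)$ is positive at $(c_0,s_0),\dots,(c_k,s_k)$.

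Equating the scheduled times of two events that are active after a history defines a hyperplane. These finitely many hyperplanes cut $\mathcal X$ into open convex *chambers*, whose points we call *regular*. In a chamber $C$ the run has a fixed law $\pi_C$, giving mass $p(h)$ to each $h$ with $C\subseteq\mathcal X_h$. Distinct runs of $C$ have distinct state sequences, hence distinct occupation vectors at each point of $C$. For $x\in C$, let $\mu_x$ be the law of $L_h(x)$ under $\pi_C$.

**Definition.** Let $\Theta=[0,1]^d$. A *clock family* is a random continuous function $X:\Theta\to\mathcal X$. A *continuous construction* for $X$ is a random continuous function $\ell$ on $\Theta$, defined jointly with $X$, such that for each $\theta$ the conditional law of $\ell(\theta)$ given $X$ is $\mu_{X(\theta)}$ on the event that $X(\theta)$ is regular. The scheme is *$d$-continuous* at horizon $n$ if every clock family on $[0,1]^d$ has a continuous construction.

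Two chambers are *adjacent* if exactly one of the hyperplanes, $H$, separates them. Their *wall* is the part of their common boundary in $\mathcal X$ that lies on no other hyperplane. It is a nonempty open subset of $H$. A wall point $x^*$ is *generic* if $L_h(x^*)=L_{h'}(x^*)$ implies $L_h=L_{h'}$ on $H$. Almost every wall point is generic. By following a segment in general position, any two chambers contained in an open convex set can be joined by a chain of adjacent chambers, crossing the walls inside that set.

## 3. DIAGRAMS AND THE NUMBER OF PARAMETERS

Runs $h,h'$ of adjacent chambers *match* if $L_h=L_{h'}$ on the wall. Runs of the same chamber match if they are equal.

A *diagram* is a finite graph with a chamber $C_w$ at each vertex $w$, such that neighbors have equal or adjacent chambers. It is *solvable* if there are jointly defined random runs $h_w$, with laws $\pi_{C_w}$, that match along every edge. The number of parameters matters only through the graphs that fit in $\mathbf R^d$.

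**Lemma 1.** Suppose that every diagram whose graph embeds in $\mathbf R^d$ is solvable. Then every clock family on $[0,1]^d$ has a continuous construction satisfying

$$|\ell(\theta)-\ell(\theta')|\le B\,\operatorname{diam}X([\theta,\theta']),\qquad B=\sum_h\|L_h\|,\tag{3}$$

where $[\theta,\theta']$ is the segment joining $\theta$ and $\theta'$.

**Proof.** First let $x:\Theta\to\mathcal X$ be deterministic and affine on each simplex of a triangulation. On a simplex, the linear form of each hyperplane gives an affine function of $\theta$. Suppose that these functions are nonzero and pairwise nonproportional. Such maps $x$ are uniformly dense, since the condition holds for almost all choices of the values at the vertices.

Call a nonempty intersection of an open $d$-simplex with some $x^{-1}(C)$ a *piece*. Pieces are open convex polyhedra with dense union. Join two pieces if their closures share a face of dimension $d-1$. Every hyperplane separating their chambers contains the image of this face, so there is at most one such hyperplane. We therefore have a diagram. Its graph embeds in $\mathbf R^d$: join an interior point of each piece to a relative interior point of each shared face.

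Take a solution and put $\ell(\theta)=L_{h_w}(x(\theta))$ on piece $w$. The definitions agree across shared faces, so $\ell$ is continuous along segments in general position. The image of such a segment is connected and is covered by the sets $L_h(x([\theta,\theta']))$. Its diameter is at most the sum of their diameters, which gives (3). Thus $\ell$ extends continuously to $\Theta$ and satisfies (3) everywhere. By continuity, $\ell(\theta)$ has law $\mu_{x(\theta)}$ whenever $x(\theta)$ is regular.

For general $X$, enumerate a countable dense set of these maps and let $X_j$ be the first within distance $1/j$ of $X$. Given $X$, construct $\ell_j$ for $X_j$ as above. By (3) and the bound $|\ell_j|\le B\sup|X_j|$, the laws of $(X,X_j,\ell_j)$ are tight. Let $(X,X,\ell)$ be a subsequential limit in law. It satisfies (3).

Fix $\theta$. Let $\varphi,\psi$ be bounded and continuous, with $\varphi(X)=0$ unless $X(\theta)$ lies in a given compact subset of a chamber. For large $j$,

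$$E[\varphi(X)\psi(\ell_j(\theta))]=E\Big[\varphi(X)\int\psi\,d\mu_{X_j(\theta)}\Big].$$

Passing to the limit identifies the conditional law of $\ell(\theta)$. ∎

The converse holds in a strong form. It needs only two performance measures, and it allows any joint distribution of the clocks at different parameter values.

**Lemma 2.** Suppose that some diagram whose graph embeds in $\mathbf R^d$ is not solvable. Then there are a polynomial map $x:\Theta\to\mathcal X$, a number $\varepsilon>0$ and functions $f_1,f_2$ with the following property. Let each $X(\theta)$ be a random clock vector that is a.s. regular and within $\varepsilon$ of $x(\theta)$. Then no random continuous function on $\Theta$, on any probability space, has at every $\theta$ the law of $(\gamma_{f_1},\gamma_{f_2})$ under the clocks $X(\theta)$.

**Proof.** Embed the graph in $\Theta$ and choose $x_w\in C_w$. Map an edge with equal chambers onto the segment $[x_w,x_{w'}]$. Map an edge with adjacent chambers onto a broken line $x_w,x^*,x_{w'}$, where $x^*$ is a generic wall point. Tietze's theorem extends this map to a continuous $x:\Theta\to\mathcal X$.

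On the graph, the differences $(L_h-L_{h'})(x(\theta))$ lie in finitely many subspaces of dimension at most two. Choose a linear map $F$ into $\mathbf R^2$ that is injective on each of them. Its rows define $f_1$ and $f_2$.

Cut each edge that crosses a wall into three closed arcs, with a short middle arc around the crossing. Regard the other edges, and any isolated vertices, as single arcs. On a middle arc, consider the runs of both chambers, and call two of them equivalent if their maps $L_h$ agree on the wall. On any other arc, consider the runs of its one chamber, with equality as the equivalence. If the middle arcs are short enough, there is $\delta>0$ such that

$$|FL_h(x(\theta))-FL_{h'}(x(\theta))|>2\delta$$

throughout each arc for all inequivalent $h,h'$. Choose $\varepsilon$ so that $\varepsilon\|FL_h\|\le\delta$ for all $h$, and so that regular points within $\varepsilon$ of the image of an arc lie in the chamber or chambers of that arc.

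Suppose a continuous $\Gamma$ has the stated marginals. Almost surely, at each point $\theta$ of each arc, $\Gamma(\theta)$ is within $\delta$ of $FL_h(x(\theta))$ for some run $h$ of that arc. This holds first on a countable dense set, and then everywhere by continuity. The equivalence classes partition the arc into finitely many closed sets, so the class is constant on the arc.

At a vertex $w$ this identifies a unique run $h_w$, with law $\pi_{C_w}$. These runs match along every edge, a contradiction. Finally, replace $x$ by a close polynomial approximation and halve $\varepsilon$. ∎

Combining the lemmas, we have

**Theorem 1.** A scheme is $d$-continuous at horizon $n$ if and only if every diagram whose graph embeds in $\mathbf R^d$ is solvable. The graphs in question are disjoint unions of paths for $d=1$, planar graphs for $d=2$, and all finite graphs for $d\ge3$.

**Proof.** Sufficiency is Lemma 1. For necessity, apply Lemma 2 to $X(\theta)=x(\theta)+\xi$, where $\xi$ has small i.i.d. coordinates with a smooth density. ∎

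Clock samples for one event are usually assumed to be i.i.d. Requiring this does not change $d$-continuity. Indeed, put $X_{\alpha k}(\theta)=x_{\alpha R_{\alpha k}}(\theta)+\xi_{\alpha k}$ with independent uniform indices $R_{\alpha k}$. With positive probability $X$ is uniformly within $\varepsilon$ of $x$, and Lemma 2 applies conditionally on that event.

## 4. ONE PARAMETER

The weakest form of the statement that event order does not matter is

**(K).** $(P_\alpha P_\beta)(s,\cdot)=(P_\beta P_\alpha)(s,\cdot)$ whenever $\alpha\neq\beta$ are in $\mathcal E(s)$.

For deterministic transitions this is the commuting condition (C2) of [5]. For random transitions, (C2) matches individual transition probabilities, while (K) matches only the laws after two steps.

**Lemma 3.** Under (K), for every $x\in\mathcal X$, the law of the occupation vector does not depend on the rule used to break ties, even if the rule depends on the history.

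**Proof.** Suppose that a set $A$ of events falls due at one instant. By (C1), each remains due until it occurs. Clocks set in the meantime expire later. If the $n$th event occurs at this instant, the occupation vector is already determined.

Otherwise, we claim that the law $Q_A(s,\cdot)$ of the state after these events is independent of their order. By induction on $|A|$, starting with $\alpha$ gives

$$P_\alpha Q_{A\setminus\{\alpha\}}=P_\alpha P_\beta Q_{A\setminus\{\alpha,\beta\}} .$$

By (K), starting with $\beta$ gives the same law.

The final state also determines the new schedule. Previously active events outside $A$ keep their times. Every other active event has had its clock set at this instant, using its next sample. ∎

**Theorem 2.** A scheme is 1-continuous at every horizon if and only if it satisfies (K). In that case IPA is unbiased in every dimension: if $X$ is a continuously differentiable clock family, each $X(\theta)$ is a.s. regular, and $\sup_\theta(|X|+|\nabla X|)$ is integrable, then at interior points of $\Theta$

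$$\partial_jE[\gamma_f(\theta)]=E[f\cdot L_h(\partial_jX(\theta))],\tag{4}$$

where $h$ is the run at $\theta$.

**Proof.** Assume (K), and let $x^*$ be a generic point of a wall. The two chambers prescribe two ways of breaking ties at $x^*$. By Lemma 3, their runs can be coupled so that $L_h(x^*)=L_{h'}(x^*)$, and then they match. Chaining these couplings solves every diagram on a path.

Conversely, let a history $\eta$ of length $k$ end in $s$, let $\alpha\ne\beta$ be in $\mathcal E(s)$, and take $n=k+3$. By increasing pending clock samples, choose $x^*\in\mathcal X_\eta$ at which $\alpha$ and $\beta$ tie, ahead of all other pending events. Perturb $x^*$ within this tie so that it lies on no other hyperplane. Consider the event that $L_h(x^*)$ is positive at $(c_i,s_i)$ for all $i\le k$, and at $(c_k+\alpha+\beta,s')$. In the two neighboring chambers it has probabilities $p(\eta)(P_\alpha P_\beta)(s,s')$ and $p(\eta)(P_\beta P_\alpha)(s,s')$. Matching makes these equal.

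For (4), apply Lemma 1 on the coordinate line through $\theta$. Near $\theta$ the clocks stay in one chamber, so by continuity $\ell$ follows a single run. Its derivative is $L_h(\partial_jX)$, and (3) permits dominated convergence. ∎

Our examples will all be *layered schemes*, defined as follows. Every event is always active. Each count $c$ carries a law $\nu_c$ on a finite set of *modes*, and $\nu_c$ is a point mass when $|c|\equiv0\pmod3$. When $|c|\equiv1$, event $\alpha$ changes the mode according to a prescribed coupling of $\nu_c$ and $\nu_{c+\alpha}$. At other levels the new mode is drawn afresh from $\nu_{c+\alpha}$. Laws that we leave unspecified are point masses.

These data may depend on $c$ only through its *type*, the list of pairs $(c_\alpha\bmod6,\ \min(c_\alpha,3))$. The state is the type together with the mode, so the state space is finite. After two events $\alpha,\beta$, in either order, the mode has law $\nu_{c+\alpha+\beta}$. Hence every layered scheme satisfies (C1) and (K).

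Matching is easy to describe here. Put $T_{\alpha,k}=x_{\alpha1}+\dots+x_{\alpha k}$. The time spent at count $c$ is

$$\Big(\min_\alpha T_{\alpha,c_\alpha+1}-\max_\alpha T_{\alpha,c_\alpha}\Big)^+ .$$

This is continuous in $x$, and positive on an open convex set $U_c$. If two adjacent chambers both visit $c$, their wall meets $U_c$. If only one does, the time at $c$ vanishes on the wall. Thus

**(M).** In a layered scheme, runs of equal or adjacent chambers match if and only if they have the same mode at every count below level $n$ that both visit.

**Example 1.** Take three events $\alpha,\beta,\lambda$. The first event draws a fair bit. If the second event is different, it copies the bit, except that the bit is complemented when $\lambda$ is followed by $\alpha$. The transitions link the twelve states over

$$\alpha,\quad\alpha+\beta,\quad\beta,\quad\beta+\lambda,\quad\lambda,\quad\lambda+\alpha$$

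into a single cycle. Let $f$ take the twelfth roots of unity in order around this cycle, and vanish elsewhere. Its real and imaginary parts give two performance measures.

For $\theta\in[-1,1]^2$, let the clock samples of each event be $10+u\cdot\theta$ plus small i.i.d. noise with a density. Here the three unit vectors $u$ are $120^\circ$ apart. Without noise, for $n=3$ and $|\theta|=1$, the performance $\gamma_f$ has two opposite values of modulus greater than 1. They exchange places as $\theta$ goes around the circle. No continuous function stays within $1/2$ of this pair, so for small noise no continuous function has the correct marginals. Yet IPA is unbiased by Theorem 2. This is the square root obstruction of [10], realized by a GSMP.

Two measures are needed for such an example. Under (K), applying (3) to a segment in $\mathcal X$ shows that the quantiles of a single real $\gamma_f$ under $\mu_x$ are Lipschitz in $x$. Inversion then gives a continuous version of that one measure.

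## 5. THREE OR MORE PARAMETERS

A *table* is a function $y$ from a set of counts into $\mathbf S$, with $y(0)=s_0$ and the following closure property. If $y(c)$ is defined and $\alpha\in\mathcal E(y(c))$, then $y(c+\alpha)$ is defined and $P_\alpha(y(c),y(c+\alpha))>0$. At horizon $n$, only counts of level less than $n$ are included.

A table describes a deterministic scheme. Its states are counts, its event lists are $\mathcal E(y(c))$, and $\alpha$ sends $c$ to $c+\alpha$. This scheme satisfies Glasserman's conditions (C1) and (C2). We call the original scheme a *mixture of commuting systems* if there is a random table $Y$ with

$$P\big(Y(c_1)=s_1,\dots,Y(c_k)=s_k\big)=p(\eta)\quad\text{for every history }\eta.\tag{5}$$

All transition randomness can then be drawn in advance, as a hidden part of the initial state.

**Theorem 3.** At any horizon $n$, the following are equivalent:

(a) the scheme is 3-continuous;

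(b) it is $d$-continuous for every $d$;

(c) it is a mixture of commuting systems.

They hold at every horizon if and only if one random table of infinite depth satisfies (5) for histories of all lengths.

**Proof.** Assume (c). Give each chamber the run obtained by reading the states from $Y$. By (5), this run has law $\pi_C$. The argument of Lemma 3 applies to each fixed table, since the state after tied events depends only on the counts. So runs of adjacent chambers match. This solves every diagram and proves (b), which contains (a).

Assume (a). By Theorem 1, the diagram of all chambers and all adjacencies is solvable. Fix one outcome $(h_C)$ of a solution. We recover a table from it in three steps. Say that a history *occurs* if some $h_C$ begins with it.

*Step 1: if $\eta$ occurs, then $h_C$ begins with $\eta$ for every $C\subseteq\mathcal X_\eta$.* Use induction on the length $k$. All these runs share the first $k-1$ steps of $\eta$, and therefore have $k$th event $\alpha_k$. The set $\mathcal X_\eta$ does not depend on $s_k$. So at a wall point in $\mathcal X_\eta$, (P) shows that both neighboring runs spend positive time at $c_k$. Since they match, their $k$th states agree. The claim follows by joining chambers within $\mathcal X_\eta$.

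Consequently, an occurring history is determined by its word of events. Call such a word $w$ *feasible*, and let $\sigma(w)$ be its last state. A feasible word of length less than $n-1$ can be extended by any event in $\mathcal E(\sigma(w))$, because all the sets $\mathcal X_\eta$ are nonempty.

*Step 2: if $\alpha\ne\beta$ are both active after $w$ and $w\alpha\beta u$ is feasible, then $w\beta\alpha u$ is feasible and has the same last state.* Let $\eta$ be the history of $w\alpha\beta u$, of length $k$, and let $j$ be the length of $w$. Prescribe event times

$$0<t_1<\dots<t_j<t_{j+1}=t_{j+2}<\dots<t_k .$$

The clock samples that produce these times are positive, since both $\alpha$ and $\beta$ are active after $w$. Make the other samples large. At the resulting point $x^*$, every inequality defining $\mathcal X_\eta$ is strict except the comparison of $\alpha$ with $\beta$ at step $j+1$. Move $x^*$ slightly within that hyperplane so that it lies on no other.

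Of the two neighboring chambers, one, $C$, lies in $\mathcal X_\eta$. By Step 1, $L_{h_C}(x^*)$ is positive at $(c_i,s_i)$ for every $i\le k$ except $j+1$. The run of the other chamber matches $h_C$, so it visits all these pairs too. At step $j+1$ it takes $\beta$. Its word therefore begins with $w\beta\alpha u$, and its $k$th state is $s_k$.

*Step 3: $\sigma(w)$ depends only on the counts of $w$.* Take two feasible words with equal counts. Let $\beta$ be the next letter of the second word after their longest common prefix. By (C1), $\beta$ stays active along the first word until it next occurs. Step 2 lets us move that occurrence forward to the end of the common prefix, without changing the last state. The common prefix is now longer, and we repeat.

Thus $\sigma$ defines a table $Y$. By Step 1, $Y$ agrees with $\eta$ exactly when $h_C$ begins with $\eta$, for any fixed $C\subseteq\mathcal X_\eta$. This has probability $p(\eta)$, proving (c).

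There are finitely many tables at each horizon. The last assertion follows by a diagonal subsequence and Kolmogorov's extension theorem. ∎

At a fixed horizon, (5) is a finite linear feasibility problem for the probabilities of the tables. It is therefore decidable when the transition probabilities are rational. The next result shows that no test covers all horizons. (A related extension problem for lattice measures is treated in [9].)

**Theorem 4.** Fix $d\ge3$. No algorithm decides whether a scheme with rational transition probabilities, satisfying (C1) and (K), is $d$-continuous at every horizon.

**Proof.** A two-counter machine has finitely many control states. An instruction at $q$ either increments a counter and passes to $q'$, or tests a counter. A test decrements the counter and passes to $q'$ if it is positive, and passes to $q''$ otherwise. It is undecidable whether a machine started in $q_0$ with zero counters reaches the halting state $q_H$ with zero counters (Minsky [14]).

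We may assume that $q_0$ and every $q''$ are incrementing states, by inserting an increment followed by a decrement. By enlarging the control, we may also assume that during this computation $q$ determines the parities $\operatorname{par}(q)$ of the two counters.

Introduce events $\rho_1,\rho_2$ for the counters and $\rho_0$ for a reservoir, and call them *registers*. An increment or decrement at $q$ moves one unit from a register $\rho_i$ to a register $\rho_j$, one of which is the reservoir. Introduce also events $q,a_q,b_q$ for each control state, and call them *tokens*. With $r$ denoting any sum of registers, draw these arrows on each level congruent to 1 modulo 3:

$$\begin{aligned}
&q+\rho_i+r\to q+a_q+r\to a_q+b_q+r\to b_q+\rho_j+r&&\text{if }\rho_i+r\text{ has parities }\operatorname{par}(q),\\
&b_q+r\to q'+r,\\
&q+r\to q''+r&&\text{if }q\text{ tests a counter that is zero in }r,\\
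&q_H+r\to q_0+r&&\text{if both counters are zero in }r.
\end{aligned}$$

Call the last kind a *return* arrow. At most one arrow leaves each count. Starting from $q_0+l\rho_0$, the arrows simulate the machine for as long as the reservoir suffices.

Each arrow has an *apex*, the count one level higher that lies above both of its ends. The tokens in an apex are

$$\{q,a_q\},\quad\{q,a_q,b_q\},\quad\{a_q,b_q\},\quad\{b_q,q'\},\quad\{q,q''\}\quad\text{or}\quad\{q_H,q_0\}.$$

They identify the rule, so different arrows have different apexes.

Moreover, no other count directly below an apex is an end of any arrow. Removing a different token leaves $\{a_q\}$ or $\{q,b_q\}$, and no end has these tokens. Removing a register leaves the tokens of an end only in the first and third cases. There, any register but the correct one gives the wrong parities.

Define a layered scheme by giving each end and each apex a fair bit as its mode. The bit is copied from either end to the apex, except that it is complemented from the head of a return arrow. In any table, the bits at the two ends of an arrow must then differ for return arrows and agree for all others.

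Suppose the machine halts. On a large enough level the arrows contain a cycle with exactly one return arrow. So at large horizons no table exists.

Suppose the machine does not halt. Every cycle in a graph of out-degree at most one is a directed cycle, so no cycle contains a return arrow. The bits on each level can therefore be chosen to satisfy all the constraints. Add an independent fair bit to each level, and give each apex the bit of its tail. A path of counts that visits an end and then an apex visits an end of that apex's arrow. It therefore sees the prescribed coupling, independently in successive blocks of three levels. This proves (5), and Theorem 3 completes the proof. ∎

## 6. TWO PARAMETERS

Example 1 separates one parameter from two. To separate two from three, we need constraints that cannot be met, but whose inconsistency cannot be exhibited in the plane.

A *parity system* has finitely many variables $v$ and a nonempty finite set of constraints $e$. Constraint $e$ is a nonempty affine subspace $A_e\subseteq\mathbf F_2^{V_e}$, where the sets $V_e$ cover the variables. A *relation* of $e$ is a pair $(U,b)$ with $U\subseteq V_e$ and $\sum_{v\in U}z_v=b$ for all $z\in A_e$. The system is *consistent* if the projection $A_v$ of $A_e$ on coordinate $v$ is the same for every $e$ with $v\in V_e$.

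Following Cleve, Liu and Slofstra [3], define the *solution group* $G$ by generators $g_v$ and $J$, subject to these rules. Every generator has square 1, and $J$ is central. Generators whose variables share a constraint commute. For each relation $(U,b)$,

$$g_U:=\prod_{v\in U}g_v=J^b.\tag{6}$$

Call the system *faithful* if, whenever $U\subseteq V_e$ and (6) holds in $G$, the pair $(U,b)$ is a relation of $e$. In particular, a faithful system has $J\ne1$.

We use the following result.

**Slofstra's theorem** ([15], with [3]). There is no algorithm that decides, given a finite system of linear equations over $\mathbf F_2$, whether $J=1$ in its solution group. Here each equation is one constraint, on the variables that appear in it.

For a consistent system, an *instance* is a finite graph with vertices labeled by constraints or variables, in which each edge joins some $e$ to some $v\in V_e$. Labels may repeat. A *solution* assigns to each vertex $w$, with label $\alpha$, an element $z_w\in A_\alpha$, so that the $v$-coordinates agree along each edge. The instance is *full* if its solution set projects onto $A_\alpha$ at every vertex.

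The next lemma is a form of van Kampen's lemma, as used for these groups in [1, 15].

**Lemma 4.** A consistent parity system is faithful if and only if every planar instance is full.

**Proof.** Suppose a planar instance is not full at a vertex $w$ with label $\alpha$. Then some equation $\sum_{v\in U}(z_w)_v=b$, not valid on all of $A_\alpha$, is a sum of edge equations and relations at vertices. (If there are no solutions, take $U=\emptyset$ and $b=1$.) Keep only the edges used in this sum, and write $g_v$ on each edge whose variable is $v$.

Let $(U_u,b_u)$ be the sum of the relations used at $u$, so that $\sum_ub_u=b$. Counted modulo 2, the variables on the edges at $u\ne w$ form $U_u$, and those at $w$ form $U_w\triangle U$. The product of the generators around $u\ne w$ is therefore $J^{b_u}$. The product around $w$ is $g_UJ^{b_w}$.

Now contract edges that are not loops, one at a time. Cyclic words $Wg_v$ and $g_vW'$ at the two ends merge into $WW'=(Wg_v)(g_vW')$. At least one factor is central, and changing the starting point of a cyclic word only conjugates it. In the end each component is one vertex with noncrossing loops, and its word cancels to 1. Hence $g_U=J^b$. So the system is not faithful. (If $\alpha$ is a variable, use any constraint containing it.)

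Conversely, suppose that $g_U=J^b$, where $U\subseteq V_e$ and $(U,b)$ is not a relation of $e$. Give the defining squares and commutators of the $g_v$ the sign 0, and give the word of each relation its right-hand side as sign. In the free group on the variables there is then an identity

$$g_U^{-1}\prod_i u_i\,r_i^{\pm1}u_i^{-1}=1,$$

in which the $r_i$ are defining words whose signs sum to $b$.

Write the left side along a line. Below the line, join the letters that cancel by noncrossing arcs. Above it, join the letters of $u_i$ to those of $u_i^{-1}$ by nested arcs. Inside these arcs, join the letters of $r_i^{\pm1}$ to a vertex labeled by the constraint that gives rise to $r_i$. Join the letters of $g_U^{-1}$ to a vertex $w$ labeled $e$.

The arcs combine into noncrossing curves, each carrying one variable. Discard the curves that meet no vertex, and put a variable vertex in the middle of each of the others. This is a planar instance. In any solution, the two ends of a curve see the same bit, and the bits at the vertex of $r_i$ sum to its sign. Summing over all ends gives $\sum_{v\in U}(z_w)_v=b$. So the instance is not full. ∎

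We attach a layered scheme to each consistent parity system. Its events are the constraints and the variables. The first event $\alpha$ draws a uniform element of $A_\alpha$. If the first two events are $e$ and $v\in V_e$, in either order, the second mode is the $v$-coordinate of the first. All other modes are trivial. Consistency ensures that both orders give the uniform law on $A_v$.

**Theorem 5.** At every horizon $n\ge3$, the scheme of a consistent parity system is

(a) 1-continuous;

(b) 2-continuous if and only if the system is faithful;

(c) 3-continuous if and only if the assignments satisfying all the constraints project onto each $A_e$.

Consequently, for schemes with rational transition probabilities satisfying (C1) and (K), no algorithm decides 2-continuity at horizon 3, or at all horizons.

**Proof.** Part (a) follows from Theorem 2.

Suppose that all planar instances are full, and take a planar diagram. Contract the edges whose chambers have the same first event, and label the resulting vertices by that event. Of the remaining edges, keep those whose two chambers begin with $e,v$ and $v,e$, where $v\in V_e$. This is a planar instance. A uniformly chosen solution is uniform at each vertex, because its affine solution space projects onto each $A_\alpha$. Use it for the first modes, which determine the runs. These runs have the correct laws and match by (M).

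Conversely, suppose that all planar diagrams are solvable, and take a planar instance. At a vertex labeled $\alpha$, place a chamber in $U_\alpha$. Replace an edge from $e$ to $v$ by a chain of adjacent chambers that passes first through $U_e$, then through $U_{e+v}$, and then through $U_v$. This is possible because these sets are convex and consecutive ones share a chamber. The resulting diagram is a subdivision of the instance, so it is planar. By (M), a solution of the diagram gives a random solution of the instance that is uniform at each vertex. So the instance is full. Theorem 1 and Lemma 4 now give (b).

The same arguments without planarity show that 3-continuity means that all instances are full. It is enough to test the instance with one vertex for each label and all possible edges, since its solutions can be copied to every other instance. This gives (c).

For undecidability, start with any parity system and its group $G$. We claim that $J\ne1$ if and only if the $A_e$ can be shrunk to nonempty affine subspaces forming a consistent, faithful system. If they can, the new group is a quotient of $G$ in which $J\ne1$.

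If $J\ne1$, then for each $e$ the pairs $(U,b)$ with $U\subseteq V_e$ and $g_U=J^b$ form a vector space not containing $(\emptyset,1)$. They are therefore the relations of a nonempty affine subspace $A'_e\subseteq A_e$. Passing to these subspaces leaves the group unchanged, so the new system is faithful. It is consistent because $z_v=b$ holds on $A'_e$ exactly when $g_v=J^b$, a condition independent of $e$.

There are only finitely many ways to shrink the $A_e$. By (b), a test for 2-continuity would thus decide whether $J=1$, contrary to Slofstra's theorem. ∎

**Example 2.** Place nine variables in a square. Require every row and the first two columns to sum to 0, and the last column to sum to 1. This system is consistent, but it has no solution, as one sees by adding the six equations. It is the Mermin–Peres square [13]. Its group is represented by $J=-I$ and the following products of Pauli matrices:

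$$\begin{matrix}
\sigma_x\otimes I&I\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
I\otimes\sigma_z&\sigma_z\otimes I&\sigma_z\otimes\sigma_z\\
\sigma_x\otimes\sigma_z&\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y
\end{matrix}$$

No product of one or two entries of a row or column is scalar, so the system is faithful. The corresponding GSMP has fifteen events. It has a continuous construction for every clock family with two parameters, although it is not a mixture of commuting systems. By Lemma 2, there is a smooth family with three parameters for which no construction makes two particular performance measures continuous together.

## 7. CONCLUSIONS

Unbiasedness of a sample gradient can be studied one parameter at a time, but continuity of the sample path cannot. For finite-state GSMPs in which no event deactivates another, continuity with one, two and three parameters gives three distinct classes, and further parameters change nothing. Glasserman's commuting condition, with a hidden initial state, describes the smallest class exactly. IPA is unbiased throughout the largest. With more than one parameter, no checkable condition is both necessary and sufficient for continuity at all horizons.

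These are structural results, in that they quantify over all clock families. For a particular family, such as exponential clocks, a special representation may still give continuity, as in [7]. Our separating examples were also built for the purpose. We do not know whether the three classes differ within any standard family of queueing networks.
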